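# The Sample Size Needed for Causal Discovery from Heavily Aggregated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal interactions are fast, each observation averages a large number $k$ of steps of the causal process, and the data are often analyzed as an i.i.d. sample from an instantaneous causal model. We determine what $T$ such observations reveal when $T$ grows polynomially in $k$. For a broad class of linear and nonlinear Markov processes, the Hellinger distance between two entire records is governed by the cumulants of two adjacent observations. As a result, any two processes either stay indistinguishable at all polynomial sample sizes or become distinguishable at $T\asymp k^m$ for an explicit integer $m$. For $m\ge1$ we find the limiting error of the best test at this threshold. For vector autoregressive (VAR) models, the instantaneous model is valid in total variation when $T\ll k^2$, and in that range non-Gaussianity helps only through skewness. When $T\gg k^2$, a closed-form estimator recovers the whole transition matrix of every stable first-order VAR at the optimal rate $k/\sqrt T$. This includes self-loops and feedback, and the noise may be Gaussian or correlated. If the lag order is unrestricted, the ambiguities of the instantaneous model persist at every fixed power of $k$.

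## 1 INTRODUCTION

Instantaneous causal models are routinely fitted to totals and averages, such as daily returns or quarterly output. Their usual justification is that the underlying interactions take time, but far less time than one measurement window (Fisher, 1970; Granger, 1988). Each observation then aggregates a large number $k$ of causal steps. It is natural to ask when the instantaneous model describes such data correctly, and what else the data say about the fast process.

Earlier work mainly considers two limits. In the first, $k$ is fixed and the sample size $T$ is infinite. Palm & Nijman (1984) and Mlikota (2026) studied the identifiability of scalar autoregressions in this setting, and Tank et al. (2019) treated subsampled structural VARs. Gong et al. (2017) gave conditions under which independent non-Gaussian noise makes a first-order VAR identifiable from aggregated data.

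In the second limit, $k\to\infty$ and only finitely many observations are considered. The aggregates then become white noise (Tiao, 1972), and lagged effects turn into contemporaneous dependence (Breitung & Swanson, 2002). Gong et al. (2017) derived an instantaneous linear model in this limit and recommended estimating it by independent component analysis (ICA), as in Shimizu et al. (2006) and Lacerda et al. (2008). In that model self-loops are lost and feedback loops admit several solutions. Fan et al. (2024) studied nonlinear mechanisms and pointed out a tension: the limit that removes the time lags also removes the non-Gaussianity that ICA needs.

Neither limit resolves this tension, because effects that vanish as $k$ grows can still be detected if $T$ grows with it. The closest results on the joint limit that we know of concern independent increments. Duval & Hoffmann (2011) and Duval (2014) showed how coarse sampling destroys information about a compound Poisson process, the latter using moment matching. In a causal process, however, influence crosses the boundaries between windows, and this dependence carries the information about time order.

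This paper solves the joint problem for polynomial sample sizes. We approximate the law of the *whole* record, with an error per observation smaller than any prescribed power of $1/k$, by a law built from two adjacent observations. This gives matching bounds on the distance between any two aggregated processes (Theorem 1) and the exact threshold for telling them apart (Theorem 2). Nonlinear mechanisms, feedback and hidden variables are allowed. Our treatment of a single window follows the classical spectral approach to Edgeworth expansions (Nagaev, 1961; Hervé & Pène, 2010). The new step is to join polynomially many windows, far beyond the point where they can be treated as independent.

We then work out the consequences for VAR models (Corollary 1, Theorems 3 and 4). Table 1 summarizes them.

| Sample size | First-order VAR | VAR of unrestricted order |
|---|---|---|
| $1\ll T\ll k$ | Only the long-run covariance | The same |
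| $k\ll T\ll k^2$ | Also the long-run third cumulant, which gives the ICA solutions for independent skewed noise | The same |
| $k^2\ll T\le k^L$ | The whole transition matrix | Self-loops and the orientation of cycles remain ambiguous |

Table 1: What can be learned from $T$ observations as $k\to\infty$. The power $L$ is arbitrary but fixed.

## 2 EFFECT OF HEAVY AGGREGATION

### 2.1 THE CAUSAL PROCESSES

Let $(z_s)_{s\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal law $\pi$. The measured variables $x_s\in\mathbb R^n$ are a function of $z_s$. We observe the window averages $\tilde x_1,\dots,\tilde x_T$, or equivalently

$$y_t=\sqrt k\,\tilde x_t=\frac1{\sqrt k}\sum_{s=(t-1)k+1}^{tk}x_s .$$

Write $P_ug(z)=\mathbb E[e^{iu\cdot x_1}g(z_1)\mid z_0=z]$. We assume mixing, moments and smoothness, in the following form.

A1. $\int\|P^s(z,\cdot)-\pi\|_{\rm TV}\,\pi(dz)\le Ke^{-s/K}$ for all $s\ge1$.

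A2. $\mathbb Ex_s=0$, and $\mathbb E|x_s|^q\le K_q$ for every integer $q\geq1$.

A3. For some integer $1\le s_0\le K$, we have $|P_u^{s_0}g|\le(1+|u|^2/K)^{-1/K}\sup|g|$ for all $u\in\mathbb R^n$ and all bounded $g$.

Let $\mathcal M$ be the class of processes satisfying A1–A3 with given constants. The usual causal time series models belong to such a class.

**Proposition 1.** *Let $v_s=f(v_{s-1},\dots,v_{s-p})+e_s$ with $f$ Lipschitz, and let $z_s=(v_s,\dots,v_{s-p+1})$. Suppose that any two solutions driven by the same noise satisfy $|z_s-z'_s|\le Ce^{-cs}|z_0-z'_0|$. Suppose that the $e_s$ are i.i.d., have all moments, and have a density with $\|p_e(\cdot+h)-p_e\|_1\le C|h|$. Then any centered subvector $x_s$ of the stationary solution satisfies A1–A3.*

The noise may, for example, have independent Gaussian, Gaussian mixture, uniform, exponential or Laplace components. Below, a *stable VAR* is a process

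$$x_s=\sum_{l=1}^pA_lx_{s-l}+e_s,\qquad \det\Big(I-\sum_lA_lw^l\Big)\ne0\ \text{ for }|w|\le1, \tag{1}$$

with centered noise as in Proposition 1. The noise components are independent only where we say so. Proofs not given in the text are in the Appendix.

### 2.2 LONG-RUN AND BOUNDARY CUMULANTS

Two families of tensors survive aggregation. The *long-run cumulants* are

$$B_r=\sum_{s_2,\dots,s_r\in\mathbb Z}\operatorname{cum}(x_0,x_{s_2},\dots,x_{s_r}),\qquad r\ge2 .$$

The *boundary cumulants* measure dependence across a cut in time:

$$D_{a,b}=\sum_{s_1,\dots,s_a\le0<t_1,\dots,t_b}\operatorname{cum}(x_{s_1},\dots,x_{s_a},x_{t_1},\dots,x_{t_b}),\qquad a,b\ge1 .$$

Put $S_r=\sum_{a+b=r}\binom ra\operatorname{Sym}D_{a,b}$, where Sym averages over permutations of the indices, and $S_1=0$. The second-order tensors have their own names:

$$\Omega=B_2,\qquad M=D_{1,1}^\top=\sum_{h\ge1}h\,\mathbb E[x_hx_0^\top].$$

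Let $\kappa_r$ be the $r$th cumulant tensor of $y_1$. Let $\kappa_{a,b}$ be the joint cumulant of $a$ copies of $y_1$ and $b$ copies of $y_2$.

**Proposition 2.** *Uniformly over $\mathcal M$, these series converge absolutely, $\Omega\succeq cI$, and*

$$\kappa_r=k^{1-r/2}B_r-k^{-r/2}S_r+O(e^{-ck}),\qquad \kappa_{a,b}=k^{-(a+b)/2}D_{a,b}+O(e^{-ck}). \tag{2}$$

Expansions of this kind are familiar from the study of batch means (Chien et al., 1997).

For a stable VAR, write $x_s=\sum_{l\ge0}\Psi_le_{s-l}$. Let $F_l=\Psi_0+\dots+\Psi_l$ be the step response and $\bar A=\sum_lA_l$ the matrix of summed direct effects, so that $F_\infty=(I-\bar A)^{-1}$. The shock $e_{-l}$ contributes $F_le_{-l}$ before the cut and $(F_\infty-F_l)e_{-l}$ after it. Hence

$$B_r=\operatorname{cum}_r(F_\infty e),\qquad D_{a,b}=\sum_{l\ge0}\operatorname{cum}_{a,b}\big(F_le,\ (F_\infty-F_l)e\big). \tag{3}$$

## 3 DISTINGUISHABILITY OF CAUSAL PROCESSES

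Consider two processes, and mark quantities of the second by a prime. Let $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ be the squared Hellinger distance between their laws of $(y_1,\dots,y_T)$, where $T\ge2$. Let $\mathrm{err}$ be the smallest average of the two error probabilities of a test between them. Random guessing has error $1/2$.

### 3.1 WITH A FINITE $k$

The first result allows different aggregation factors $k\le k'$. Let $\delta_N$ be the largest difference between corresponding joint cumulants of $(y_1,y_2)$ and $(y_1',y_2')$ of order at most $N$.

**Theorem 1.** *Fix $L>0$, and let $N$ be sufficiently large in terms of $L$ and $n$. There are $c,C>0$ such that, for any two processes in $\mathcal M$, all $k\le k'$ and all $T\ge2$,*

$$c\,\min(1,T\delta_N^2)\ \le\ H^2\ \le\ C\,T\,(\delta_N^2+k^{-L}). \tag{4}$$

*Moreover, a test based on one sample moment of adjacent observations has error at most $C/(T\delta_N^2)$.*

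Thus, at polynomial sample sizes, no test improves on moments of adjacent pairs by more than a constant factor in $T$. The bound is uniform, so the two processes may depend on $k$ and $T$.

### 3.2 AS $k\to\infty$

Now fix the two processes and let $k'=k$. Write $\Delta B_r=B_r'-B_r$, and similarly for the other tensors. Define the *exponent* of the pair by

$$m=\min\{j\ge0:\ \Delta B_{j+2}\ne0,\ \text{ or }\ \Delta D_{a,b}\ne0\text{ for some }a+b=j\},$$

with $m=\infty$ if there is no such $j$. If $1\le m<\infty$, then $\Omega=\Omega'$. In coordinates where $\Omega=I$, define the positive constant

$$J=\frac{\|\Delta B_{m+2}\|_F^2}{(m+2)!}+\frac{\|\Delta S_m\|_F^2}{m!}+\sum_{a+b=m}\frac{\|\Delta D_{a,b}\|_F^2}{a!\,b!}, \tag{5}$$

where $\|\cdot\|_F^2$ is the sum of squared entries.

**Theorem 2.** *For any two processes satisfying A1–A3, the following statements hold as $k\to\infty$.*

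*(i) If $m<\infty$, then $H^2\asymp\min(1,T/k^m)$ uniformly in $T$, and $\mathrm{err}\to0$ when $T/k^m\to\infty$.*

*(ii) If $1\le m<\infty$ and $T/k^m\to\tau\in[0,\infty)$, then*

$$\mathrm{err}\to\Phi\big(-\tfrac12\sqrt{\tau J}\big),$$

*where $\Phi$ is the standard normal distribution function.*

*(iii) If $m=\infty$, then $\mathrm{err}\to1/2$ whenever $T$ is bounded by a power of $k$.*

Information therefore arrives in steps. The long-run cumulant of order $r$ becomes visible at $T\asymp k^{r-2}$, and the boundary cumulants of order $r$ at $T\asymp k^r$. Nothing else becomes visible at any polynomial sample size.

### 3.3 VALIDITY OF THE INSTANTANEOUS MODEL

The *instantaneous version* of (1) is the i.i.d. process $(I-\bar A)^{-1}e_s$. Its aggregates are independent and satisfy

$$\tilde x_t=\bar A\tilde x_t+\bar e_t \tag{6}$$

exactly, where $\bar e_t$ is the window average of the noise. For $p=1$ this is the limiting model of Gong et al. (2017).

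**Corollary 1.**

*(i) If $T/k^2\to0$, the total variation distance between an aggregated stable VAR and $T$ independent draws from (6) tends to zero. If $M\ne0$ and $T/k^2\to\infty$, the two can be told apart with vanishing error. For $p=1$, we have $M\ne0$ exactly when $A_1\ne0$.*

*(ii) Consider two stable VARs with independent noise components and $\Omega=\Omega'$. If all components have zero skewness, then $m\ge2$. If all have nonzero skewness, and $I-\bar A'$ is not obtained by permuting and rescaling the rows of $I-\bar A$, then $m=1$.*

*Proof.* By (3), a VAR and its instantaneous version have the same $B_r$, and the latter has $D_{a,b}=0$. So $m\ge2$, with equality exactly when $M\ne0$. For $p=1$, $M=A_1(I-A_1)^{-2}\operatorname{Cov}(x_0)$. Theorem 2 now gives (i).

In (ii), zero skewness gives $B_3=B_3'=0$. In the skewed case we use the standard ICA argument (Comon, 1994). After whitening, $B_3=\sum_j\alpha_jo_j^{\otimes3}$, where all $\alpha_j\ne0$ and the $o_j$ are orthonormal multiples of the columns of $F_\infty$. Contracting with a generic vector gives a matrix with simple eigenvalues and eigenvectors $o_j$. Hence $B_3=B_3'$ would force $F_\infty$ and $F'_\infty$ to agree up to the order and scale of their columns. ∎

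## 4 ESTIMATING THE CAUSAL RELATIONS

### 4.1 FIRST-ORDER MODELS

The instantaneous model fails at $T\asymp k^2$ because $M$ becomes visible. For a first-order VAR, $M$ supplies everything that was missing.

Given $\Omega\succ0$ and any square matrix $M$, define

$$M_0=\Omega^{-1/2}M\Omega^{-1/2},\qquad Z=2M_0\Big(I+\sqrt{I+4M_0^\top M_0}\Big)^{-1},$$

$$\mathcal A(\Omega,M)=\Omega^{1/2}\,Z(I+Z)^{-1}(I+Z^\top)\,\Omega^{-1/2}. \tag{7}$$

The singular values of $Z$ are less than one, so $\mathcal A$ is well defined and smooth. Let $\hat\Gamma_0$ and $\hat\Gamma_1$ be the sample means of $y_ty_t^\top$ and $y_{t+1}y_t^\top$. For known $k$, set

$$\hat A=\mathcal A\big(\hat\Gamma_0+\hat\Gamma_1+\hat\Gamma_1^\top,\ k\hat\Gamma_1\big),$$

with $\hat A=0$ if the first argument is not positive definite.

**Theorem 3.** *Let $x_s=Ax_{s-1}+e_s$ be any stable VAR. Its noise may be Gaussian and may have dependent components.*

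*(i) $A=\mathcal A(\Omega,M)$. In particular, two such models with $A\ne A'$ have $m\le2$.*

*(ii) If $k\to\infty$ and $T/k^2\to\infty$, then $\hat A-A=O_{\mathbb P}(k/\sqrt T+e^{-ck})$.*

*(iii) The rate is optimal. Fix $L$, and let $G_h=\operatorname{diag}(1+h,1,\dots,1)$. Consider the models with matrix $I-G_h(I-A)$ and noise $G_he_s$, for $h$ in a neighborhood of zero. For large $k$ and $T\le k^L$, every estimator has error at least $c\min(1,k/\sqrt T)$ with probability at least $1/4$ under one of these models.*

Together with Corollary 1, this settles the role of non-Gaussianity for large $k$. For models with the same $\Omega$, skewness can reveal causal directions at $T\asymp k$. Without skewness every method needs order $k^2$ observations, and beyond that order two covariance matrices already determine all of $A$.

### 4.2 MODELS OF UNRESTRICTED ORDER

Theorem 3 relies on the lag order. Without a bound on it, the indeterminacies of ICA cannot be removed.

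**Theorem 4.** *Take a stable VAR with independent noise components. Let $G$ be a product of a permutation matrix and a diagonal matrix, with $\det G>0$. For every integer $L$ there are two stable VARs with exponent $m>L$ such that the first has summed effects $\bar A$ and noise $e_s$, and the second has summed effects $I-G(I-\bar A)$ and noise $Ge_s$. The lag coefficients of the first can be taken arbitrarily close in $\ell^1$ to those of the given model.*

A diagonal $G$ changes the self-loops. A cyclic permutation turns the graph $1\to2\to3\to1$ of $\bar A$ into its reverse. Hence no method using $O(k^L)$ observations is consistent for these features over all stable VARs, even pointwise.

## 5 EXAMPLES

**Cause and effect.** Let $0<|\beta|<1$ and

$$x_{s,1}=e_{s,1},\qquad x_{s,2}=\beta x_{s-1,1}+\sqrt{1-\beta^2}\,e_{s,2},$$

where the noise components are i.i.d. with unit variance. Compare this model with the one in which the variables exchange roles. The two have the same $\Omega$. After whitening, their long-run shock directions are $(1,0),(0,1)$ and $(\beta,\sqrt{1-\beta^2}),(\sqrt{1-\beta^2},-\beta)$.

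If the noise has skewness $\alpha_3\ne0$, then $m=1$ and $J=\frac23\alpha_3^2\big(1-(1-\beta^2)^{3/2}\big)$. If it has zero skewness and excess kurtosis $\alpha_4$, then $m=2$ and

$$J=\frac{2\beta^2}{1-\beta^2}+\frac{\alpha_4^2\,\beta^2(1-\beta^2)}3 .$$

The first term comes from time order and the second from non-Gaussianity. For uniform noise and $\beta=1/2$ they equal $2/3$ and $0.09$. A limiting error of 5% then needs about $14k^2$ observations. The two instantaneous versions retain only the second term and would need about $120k^2$.

**The aggregation factor.** Gong et al. (2017) ask whether $k$ can be estimated. If the scale of $x_s$ is unknown, finding $k$ exactly requires telling apart the normalized aggregates of one process at factors $k$ and $k+1$. By (2), $\delta_N\asymp k^{-3/2}$ if $B_3\ne0$, and $\delta_N\asymp k^{-2}$ if $B_3=0$ and $M\ne0$. By Theorem 1, this test has threshold $T\asymp k^3$ in the first case and $T\asymp k^4$ in the second.

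## 6 CONCLUSION

We have determined the polynomial sample size at which any two mixing causal processes can be distinguished after heavy aggregation. The instantaneous linear model is valid when $T\ll k^2$. Beyond that point first-order dynamics can be recovered completely, while dynamics of unrestricted order cannot. Our constants depend on the dimension and on the mixing time, so the results concern windows that are long compared with the memory of the process. Heavy tails, long memory and superpolynomial sample sizes are not covered.

## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line. They may depend on $n$, on $\mathcal M$ and on the orders of the expansions, but not on $k$ or $T$. For functions on the state space, $\|\cdot\|_q$ is the $L^q(\pi)$ norm.

### A. PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Solutions started from zero at times $-s$ and $-s-1$ differ at time $0$ by at most $Ce^{-cs}(1+|e_{-s}|)$. They therefore converge to a stationary solution with all moments.

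Coupling the next $p$ values one at a time gives $\|P^p(z,\cdot)-P^p(z',\cdot)\|_{\rm TV}\le C|z-z'|$. Together with contraction, this proves A1.

For A3, fix $z_0$. Let $\xi$ be the conditional characteristic function of $v_1$ given $v_2,\dots,v_{p+1}$, and extend $u$ by zero on hidden coordinates. Then $|P_u^{p+1}g|\le\mathbb E|\xi(u)|\sup|g|$. Shifting $v_1$ by $h$ changes the joint density of $v_1,\dots,v_{p+1}$ by at most $C|h|$ in $L^1$. Choose $h$ parallel to $u$ and of minimal length with $e^{iu\cdot h}=-1$. This gives $\mathbb E|\xi(u)|\le C/|u|$.

For $|u|\le2C$, use the inequality $1-|\xi(ju)|^2\le j^2(1-|\xi(u)|^2)$ with $j=\lceil2C/|u|\rceil$. It yields $\mathbb E|\xi(u)|^2\le1-c|u|^2$. The two bounds give $\mathbb E|\xi(u)|\le(1+c|u|^2)^{-1/2}$ for all $u$. ∎

*Proof of Proposition 2.* By Cauchy–Schwarz,

$$|P^sg(z)-\pi g|^2\le C\big(P^s|g|^2(z)+\pi|g|^2\big)\,\|P^s(z,\cdot)-\pi\|_{\rm TV}.$$

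Hölder's inequality and A1 then give

$$\|P^sg-\pi g\|_q\le Ce^{-cs}\|g\|_{2q}. \tag{8}$$

Hence mixed moments of the $x_s$ factorize across a time gap of length $s$, up to $O(e^{-cs})$. Splitting at the largest gap shows that a joint cumulant whose times have diameter $d$ is $O(e^{-cd})$. This proves absolute convergence and the formula for $\kappa_{a,b}$.

A tuple of times with diameter $d$ has $(k-d)_+$ translates inside $\{1,\dots,k\}$. It has exactly $d$ translates that straddle the cut between $0$ and $1$, and the cumulants of all straddling tuples sum to $S_r$. This proves the formula for $\kappa_r$.

Finally, A3 gives $|\mathbb Ee^{i\theta\cdot y_1}|\le(1+|\theta|^2/(Kk))^{-\lfloor k/s_0\rfloor/K}$. Expanding at $\theta=0$ and letting $k\to\infty$ gives $\Omega\succeq cI$. ∎

In particular, every moment of $y_1$ is bounded uniformly in $k$.

### B. APPROXIMATING THE WHOLE RECORD

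Fix $L$ and $N$, take $k$ large, and put $\eta=k^{-1/6}$. We use the following conventions.

- A quantity is *negligible* if it is $O(k^{-L_N})$, where $L_N$ depends only on $N$ and $n$ and tends to infinity with $N$.
- If $F$ is the Fourier transform of a finite signed measure, $\|F\|$ is the total variation norm of that measure. This norm is submultiplicative, and is unchanged when $F$ is viewed as a function of additional variables.
- $[F]$ is the Taylor polynomial of degree $N$ at zero.
- $\varphi_\Sigma$ is the $N(0,\Sigma)$ density, and $\gamma_\Sigma(\theta)=e^{-\theta^\top\Sigma\theta/2}$.
- A *correction* is a polynomial $\psi(\theta)=1+\sum_{\alpha\ne0}c_\alpha(i\theta)^\alpha$ of bounded degree, with real coefficients $c_\alpha=O(\eta^{|\alpha|})$.

Products of corrections are corrections, and so is $[1/\psi]$. Two corrections that agree up to degree $N$ have negligibly different coefficients. We write $|\psi|$ for the largest absolute coefficient of a polynomial.

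**Lemma 1.** *Let $\Sigma$ and $\Sigma'$ have eigenvalues in $[c,C]$.*

*(a) $\|\gamma_\Sigma\psi\|\le C|\psi|$ for every polynomial $\psi$ of bounded degree.*

*(b) For a correction $\psi$, there is a probability law $Q(\Sigma,\psi)$ with density $\varphi_\Sigma(1+\bar q)$, where $\sup|\bar q|\le\eta^{1/2}$, whose characteristic function is within $e^{-c\log^2k}$ of $\gamma_\Sigma\psi$ in norm.*

*(c) The Hellinger distance between $Q(\Sigma,\psi)$ and $Q(\Sigma',\psi')$ is at most $C(|\Sigma-\Sigma'|+|\psi-\psi'|)$.*

*Proof.* The function $(i\theta)^\alpha\gamma_\Sigma$ is the transform of $(-\partial)^\alpha\varphi_\Sigma$, which gives (a).

For a correction, $\gamma_\Sigma\psi$ is thus the transform of $\varphi_\Sigma(1+q)$, where $q$ is a polynomial with Gaussian mean zero and coefficients $O(\eta)$. Let $\bar q$ be $q(y)1_{|y|\le\log k}$ minus its Gaussian mean. Gaussian tail bounds give (b).

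For (c), the square roots of the two densities differ by at most $\sqrt{\varphi_\Sigma}\,|\bar q-\bar q'|+2|\sqrt{\varphi_\Sigma}-\sqrt{\varphi_{\Sigma'}}|$. Both terms have the required $L^2$ norm, since the coefficients of $q$ are smooth in $(\Sigma,\psi)$. ∎

By (b), $\|\gamma_\Sigma\psi\|\le1+e^{-c\log^2k}$. For $T\le k^L$, a product of $O(T)$ such factors therefore has bounded norm. By telescoping, replacing each factor by another such factor at distance at most $\varepsilon$ changes the product by $O(T\varepsilon)$. We call this the *replacement bound*.

To apply it, we share each Gaussian factor among its neighbors. Fix $\sigma>0$ with $\Omega\succeq3\sigma I$ on $\mathcal M$. Then

$$\prod_{t=1}^T(\gamma_\Sigma\psi_1)(\theta_t)\prod_{t=1}^{T-1}\psi_2(\theta_t,\theta_{t+1})
=\gamma_{\sigma I}(\theta_1)\gamma_{\sigma I}(\theta_T)\prod_{t=1}^T(\gamma_{\Sigma-2\sigma I}\psi_1)(\theta_t)\prod_{t=1}^{T-1}(\gamma_{\sigma I}\psi_2)(\theta_t,\theta_{t+1}). \tag{9}$$

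Let $\chi_T$ be the characteristic function of $(y_1,\dots,y_T)$, and let $\Gamma=\operatorname{Cov}(y_1)=\Omega+O(1/k)$.

**Proposition 3.** *Let $\Sigma$ be either $\Omega$ or $\Gamma$, and set*

$$\psi_1=[\chi_1/\gamma_\Sigma],\qquad \psi_2(\theta,\theta')=\Big[\frac{\chi_2(\theta,\theta')}{\chi_1(\theta)\chi_1(\theta')}\Big].$$

*These are corrections. Uniformly over $\mathcal M$ and $T\le k^L$, the distance in norm between $\chi_T$ and (9) is at most $T$ times a negligible quantity.*

*Proof.* The first claim follows from (2), because $k^{1-r/2}\le\eta^r$ for $r\ge3$.

**Step 1: an approximate eigenfunction.** We construct

$$r_u=\sum_{|\alpha|\le N}r_\alpha(iu)^\alpha,\qquad\lambda_u=\sum_{|\alpha|\le N}\lambda_\alpha(iu)^\alpha,\qquad r_0=\lambda_0=1,$$

so that $P_ur_u=\lambda_ur_u$ up to degree $N$. The equation at order $\alpha\ne0$ is $(I-P)r_\alpha=h_\alpha-\lambda_\alpha$, where

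$$h_\alpha=\sum_{0<\beta\le\alpha}\frac{P(x^\beta r_{\alpha-\beta})}{\beta!}-\sum_{0<\beta<\alpha}\lambda_\beta r_{\alpha-\beta}.$$

Set $\lambda_\alpha=\pi h_\alpha$ and $r_\alpha=\sum_{s\ge0}P^s(h_\alpha-\lambda_\alpha)$. By (8) and induction, each $r_\alpha$ with $\alpha\neq0$ is real, has mean zero, and is bounded in every $L^q(\pi)$.

The first two orders give $\lambda_u=1-u^\top\Omega u/2+O(|u|^3)$, so $|\lambda_u|\le1$ for small $u$. Since $P_u$ is a contraction on $L^1(\pi)$, Taylor's theorem and telescoping give

$$\|P_u^jr_u-\lambda_u^jr_u\|_1\le Cj|u|^{N+1}. \tag{10}$$

**Step 2: one window at low frequencies.** Let $g$ be one of the $r_\alpha$, including $r_0=1$. Take $u=\theta/\sqrt k$ with $|\theta|\le\log k$, and let $\ell=\lceil k^{1/3}\rceil$. Define $\mathcal R_uh=P_u^\ell(h-\pi(h)r_u)$.

The sum of $\ell$ consecutive $x_s$ has every $L^q$ norm of order at most $\ell$. Comparing with $u=0$ and using (8), we obtain

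$$\|\mathcal R_uh\|_q\le C(\ell|u|+e^{-c\ell})\|h\|_{2q}\le C\eta\log k\,\|h\|_{2q}.$$

Iterate the identity $P_u^jh=\pi(h)P_u^jr_u+P_u^{j-\ell}\mathcal R_uh$ a total of $N$ times, starting at $j=k$, and apply (10). Up to a negligible error in $L^1(\pi)$,

$$P_u^kg\approx\lambda_u^k\,f_g(u)\,r_u,\qquad f_g(u)=\sum_{a=0}^{N-1}\lambda_u^{-a\ell}\,\pi(\mathcal R_u^ag).$$

Each $\pi(\mathcal R_u^ag)$ is a finite signed sum of products of terms $\pi P_u^{j\ell}g$ and $\pi P_u^{j\ell}r_u$ with $j<N$. Differentiating in $u$ inserts sums of at most $N\ell$ variables $x_s$. Also $\ell|u|^2\le1$. Hence $\partial^\alpha f_g=O(\ell^{|\alpha|})$ in our range.

It follows that $f_g(\theta/\sqrt k)$ differs negligibly from its Taylor polynomial $p_g(\theta)$ of degree $N$. The coefficient of $(i\theta)^\alpha$ in $p_g$ is real and $O(\eta^{|\alpha|})$. Since $\pi\mathcal R_0=0$, we have $p_g(0)=\pi g$.

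On the complex ball $|\theta|\le1/\eta$, the function $\lambda_{\theta/\sqrt k}^k/\gamma_\Omega(\theta)$ is analytic and its logarithm is $O(|\theta|^3/\sqrt k)=O(1)$. By Cauchy's estimates, its Taylor polynomial $\psi_0$ of degree $N$ is a correction, and the remainder is negligible for $|\theta|\le\log k$.

Write $\mu=\gamma_\Omega\psi_0$, $\mathcal Q_\theta=P_{\theta/\sqrt k}^k$ and $\tilde r_\theta=r_{\theta/\sqrt k}$. We have shown that

$$d_g(z,\theta)=\mathcal Q_\theta g(z)-\mu(\theta)p_g(\theta)\tilde r_\theta(z)$$

is negligible in $L^1(\pi)$, uniformly for $|\theta|\le\log k$.

**Step 3: one window in total variation.** Interpolating between A3 and the contraction property on $L^1(\pi)$ gives

$$\|\mathcal Q_\theta g\|_2\le C\big(1+|\theta|^2/(Kk)\big)^{-ck}.$$

The integral of this bound over $|\theta|>\log k$ is smaller than every power of $1/k$. The same holds for the Gaussian term in $d_g$. Thus $\iint|d_g|\,d\theta\,d\pi$ is negligible.

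For each $z$, $d_g(z,\cdot)$ is the transform of a signed measure on $\mathbb R^n$. By Fourier inversion, its variation on $\{|y|\le k\}$ is at most $Ck^n\int|d_g(z,\theta)|\,d\theta$. Its variation outside that ball is negligible on average over $z$, by Cauchy–Schwarz, the moment bounds for $y_1$, and Gaussian tails. Therefore

$$\int\|d_g(z,\cdot)\|\,\pi(dz)\le\varepsilon,\qquad\varepsilon\text{ negligible}. \tag{11}$$

**Step 4: joining the windows.** Define the correction

$$v(\theta,\theta')=\sum_{|\alpha|\le N}p_{r_\alpha}(\theta)\,(i\theta'/\sqrt k)^\alpha .$$

Put $\theta_{T+1}=0$, and for $1\le t\le T+1$ let

$$\Pi_t=\prod_{s=t}^T\mu(\theta_s)v(\theta_s,\theta_{s+1}),\qquad X_t=\big(\pi\mathcal Q_{\theta_1}\cdots\mathcal Q_{\theta_{t-1}}\tilde r_{\theta_t}\big)\,\Pi_t .$$

Then $X_{T+1}=\chi_T$ by the Markov property, and $X_1=\Pi_1$ because $\pi\tilde r_\theta=1$. Moreover,

$$X_{t+1}-X_t=\sum_{|\alpha|\le N}\mathbb E\Big[e^{i\sum_{s<t}\theta_s\cdot y_s}\,d_{r_\alpha}(z_{(t-1)k},\theta_t)\Big]\cdot(i\theta_{t+1}/\sqrt k)^\alpha\,\Pi_{t+1}.$$

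The expectation has norm at most $\varepsilon$, by (11) and stationarity. The remaining factor has bounded norm. Indeed, for $t<T$ we can share the Gaussians as in (9) and absorb the monomial into the spare factor $\gamma_{\sigma I}(\theta_{t+1})$ by Lemma 1(a). For $t=T$ the factor is $0$ or $1$. Summing over $t$ gives

$$\|\chi_T-\Pi_1\|\le CT\varepsilon. \tag{12}$$

**Step 5: identifying the factors.** Put $\tilde\psi_1(\theta)=\psi_0(\theta)v(\theta,0)$ and $\tilde\psi_2(\theta,\theta')=[v(\theta,\theta')/v(\theta,0)]$. The corrections $v(\theta,\theta')$ and $v(\theta,0)\tilde\psi_2(\theta,\theta')$ agree up to degree $N$. By the replacement bound, $\Pi_1$ can be replaced by (9) with $(\Omega,\tilde\psi_1,\tilde\psi_2)$.

Now apply (12) with $T=1$ and $T=2$. All measures involved have bounded absolute moments of order $2N$. By Cauchy–Schwarz, the Taylor coefficients of $\chi_1$ and $\chi_2$ up to degree $N$ are within $O(\sqrt\varepsilon)$ of those of

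$$\mu(\theta)v(\theta,0)\qquad\text{and}\qquad\mu(\theta)v(\theta,\theta')\mu(\theta')v(\theta',0).$$

Hence $|\tilde\psi_1-\psi_1|$ and $|\tilde\psi_2-\psi_2|$ are negligible when $\Sigma=\Omega$. Another application of the replacement bound finishes this case.

For $\Sigma=\Gamma$, note that $\Sigma\mapsto\gamma_\Sigma\psi$ is smooth in the norm $\|\cdot\|$. Taylor's theorem in $\Sigma$ shows that $\gamma_{\Omega-2\sigma I}[\chi_1/\gamma_\Omega]$ is within $O(k^{-N-1})$ of

$$\gamma_{\Gamma-2\sigma I}\,[\chi_1/\gamma_\Omega]\sum_{j\le N}\frac{(\theta^\top(\Gamma-\Omega)\theta/2)^j}{j!}.$$

The polynomial here is a correction that agrees with $[\chi_1/\gamma_\Gamma]$ up to degree $N$. The replacement bound completes the proof. ∎

Proposition 3 has a probabilistic form. Take independent vectors

$$\zeta_t\sim Q(\Sigma-2\sigma I,\psi_1)\ \ (1\le t\le T),\qquad(U_t,V_t)\sim Q(\sigma I,\psi_2)\ \ (1\le t<T),\qquad V_0,U_T\sim N(0,\sigma I),$$

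and set

$$y_t^\circ=V_{t-1}+\zeta_t+U_t. \tag{13}$$

By (9) and Lemma 1(b), the laws of $y_{1:T}$ and $y^\circ_{1:T}$ are within $CTk^{-L}$ in total variation once $N$ is large enough.

### C. PROOF OF THEOREM 1

For the upper bound we may assume that $k$ is large and $T\le k^L$. Use (13) for both processes, with $\Sigma=\Gamma$ and $\Sigma'=\Gamma'$. A correction for $k'$ is also one for $k$, so we may apply Lemma 1 with the same truncation radius to both.

The entries of $\Gamma$ and the coefficients of $\psi_1,\psi_2$ are polynomials in the bounded cumulants of $(y_1,y_2)$ of order at most $N$. They therefore differ by $O(\delta_N)$ between the processes. Squared Hellinger distance is subadditive over independent vectors and does not increase under the map (13). By Lemma 1(c), the squared distance between the two approximating records is $O(T\delta_N^2)$. Each approximation adds $O(Tk^{-L})$, since squared Hellinger distance is at most the total variation norm.

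For the lower bound, some monomial of degree at most $N$ in $(y_1,y_2)$ has expectations that differ by $d\ge c\delta_N$. Let $\bar h$ be its average over adjacent pairs, minus the midpoint of the two expectations. By (8), $\bar h$ has variance $O(1/T)$ under both laws. Cauchy–Schwarz gives

$$d^2\le H^2\,(2\mathbb E\bar h^2+2\mathbb E'\bar h^2)\le H^2\,(C/T+d^2),$$

which proves the lower bound. Testing the sign of $\bar h$ gives the last claim, by Chebyshev's inequality. ∎

### D. PROOF OF THEOREM 2

If $m<\infty$, take $L=m+1$ and $N\ge m+2$ large. By (2), $\delta_N\asymp k^{-m/2}$. If $m=\infty$, then $\delta_N=O(e^{-ck})$ for every $N$. Theorem 1 gives (i), (iii) and the case $\tau=0$ of (ii).

Now let $\tau>0$ and choose coordinates with $\Omega=I$. We may replace both records by (13) with $\Sigma=I$. We compute their likelihood ratio by conditioning that of the latent vectors, an approach related to Le Cam & Yang (1988).

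Let $\mathbb P$ and $\mathbb P'$ now denote the two laws of the latent vectors. Let $\mathbb P_0$ be their Gaussian law when $\psi_1=\psi_2=1$. Under $\mathbb P_0$, the triples $\omega_t=(V_{t-1},\zeta_t,U_t)$ are independent and the $y_t^\circ$ are i.i.d. standard normal. Write $Y=y^\circ_{1:T}$. Moments without a subscript refer to $\mathbb P$.

By (2), the following limits hold coefficientwise:

$$k^{m/2}(\psi_1'-\psi_1)\to\frac{\langle\Delta B_{m+2},(i\theta)^{\otimes(m+2)}\rangle}{(m+2)!}-\frac{\langle\Delta S_m,(i\theta)^{\otimes m}\rangle}{m!},$$

$$k^{m/2}(\psi_2'-\psi_2)\to\sum_{a+b=m}\frac{\langle\Delta D_{a,b},(i\theta)^{\otimes a}\otimes(i\theta')^{\otimes b}\rangle}{a!\,b!}. \tag{14}$$

The latent log-likelihood ratio is $\Lambda=\sum_t\ell_t$, where $\ell_t$ depends only on $(\zeta_t,U_t,V_t)$, and $\ell_T$ only on $\zeta_T$. By the construction in Lemma 1, $|\ell_t|\le b_k:=T^{-1/2}(\log k)^C$. Put $\epsilon=\eta^{1/2}$, and note that

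$$Tb_k^3\to0,\qquad Tb_k^2\epsilon\to0.$$

The likelihood ratio of $Y$ is $\mathcal L=\mathbb E[e^\Lambda\mid Y]$.

**Conditional expansion.** Given $Y$, the $\mathbb P_0$-law of $(\omega_t)$ is a product measure. Relative to it, the conditional $\mathbb P$-law has a density proportional to a product of nearest-neighbor factors, each uniformly $1+O(\epsilon)$. This remains true after tilting by $e^{s\Lambda}$ for $0\le s\le1$.

Such a law is a Markov chain. Integrating out all sites after $t$ gives a function of $\omega_t$ whose supremum and infimum have ratio $1+O(\epsilon)$. So the initial and transition densities are $1+O(\epsilon)$, and dependence across $j$ steps is at most $(C\epsilon)^j$.

Consequently, the third cumulant of $\Lambda$ under each tilted law is $O(Tb_k^3)$. Also, each covariance of neighboring terms differs from its $\mathbb P_0$ value by $O(b_k^2\epsilon)$, and the remaining covariances sum to $O(Tb_k^2\epsilon)$. Uniformly in $Y$, we obtain

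$$\log\mathcal L=\mathbb E[\Lambda\mid Y]+\tfrac12\operatorname{Var}(\Lambda\mid Y)+o(1),\qquad\operatorname{Var}(\Lambda\mid Y)=\operatorname{Var}_0(\Lambda\mid Y)+o(1). \tag{15}$$

**Reduction to a local statistic.** Under both $\mathbb P$ and $\mathbb P_0$, the vectors $(\zeta_t,U_t,V_t)$ are independent across $t$. For any bounded number of them, the two laws have density ratio $1+O(\epsilon)$.

The quantity $\operatorname{Var}_0(\Lambda\mid Y)$ is a sum of $O(T)$ terms of size $O(b_k^2)$, each depending on at most three consecutive observations. Its variance therefore tends to zero, and its means under $\mathbb P$ and $\mathbb P_0$ differ by $o(1)$.

Let $\Lambda_0=\mathbb E_0[\Lambda\mid Y]$. It is a sum of functions of adjacent observations, each bounded by $b_k$. The same comparison of local terms gives

$$\operatorname{Var}(\Lambda-\Lambda_0)=\operatorname{Var}_0(\Lambda-\Lambda_0)+o(1)=\mathbb E_0\operatorname{Var}_0(\Lambda\mid Y)+o(1)=\mathbb E\operatorname{Var}(\Lambda\mid Y)+o(1).$$

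By the law of total variance,

$$\operatorname{Var}\big(\mathbb E[\Lambda\mid Y]-\Lambda_0\big)\to0. \tag{16}$$

**The limit.** Multiplying a latent Gaussian characteristic function by $(i\theta)^\alpha$ multiplies that of $Y$ by the same monomial. Hence $\mathbb E_0[\,\cdot\mid Y]$ maps the corresponding latent Hermite polynomial to the standard Hermite polynomial of $Y$. Write $\mathrm{He}_r$ for the standard Hermite tensors. By (14), for $t<T$, the variable $\sqrt{T/\tau}\,\mathbb E_0[\ell_t\mid Y]$ converges in $L^2(\mathbb P_0)$ to

$$\frac{\langle\Delta B_{m+2},\mathrm{He}_{m+2}(y_t^\circ)\rangle}{(m+2)!}-\frac{\langle\Delta S_m,\mathrm{He}_m(y^\circ_t)\rangle}{m!}+\sum_{a+b=m}\frac{\langle\Delta D_{a,b},\mathrm{He}_a(y^\circ_t)\otimes\mathrm{He}_b(y^\circ_{t+1})\rangle}{a!\,b!}.$$

These terms are mutually orthogonal, also across different $t$, and for each $t$ their variances sum to $J$. Thus $\operatorname{Var}\Lambda_0=\operatorname{Var}_0\Lambda_0+o(1)\to\tau J$. Each cumulant of $\Lambda_0$ of order $r\ge3$ is $O(Tb_k^r)=o(1)$. So $\Lambda_0-\mathbb E\Lambda_0$ converges in law to $N(0,\tau J)$.

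The $\ell_t$ are independent and $\mathbb Ee^{\ell_t}=1$, which gives $\mathbb E\Lambda=-\frac12\operatorname{Var}\Lambda+O(Tb_k^3)$. Combining this with (15), (16) and the law of total variance, we find

$$\log\mathcal L=\Lambda_0-\mathbb E\Lambda_0-\tfrac12\tau J+o_{\mathbb P}(1).$$

Therefore $\mathrm{err}=\frac12\mathbb E\min(1,\mathcal L)+o(1)\to\Phi(-\frac12\sqrt{\tau J})$. ∎

### E. PROOF OF THEOREM 3

(i) Replacing $x$ by $\Omega^{-1/2}x$, we may assume $\Omega=I$. Let $R=\operatorname{Cov}(x_0)\succ0$, and put

$$W_0=\sum_{h\ge0}A^hR=(I-A)^{-1}R,\qquad W_1=AW_0=W_0-R .$$

Then $W_0$ is invertible, $W_0^\top+W_1=\Omega=I$, and $M=W_1R^{-1}W_0$. Define $Z=W_1W_0^{-\top}$. Since

$$W_0W_0^\top-W_1^\top W_1=I-W_1-W_1^\top=R,$$

we have $I-Z^\top Z=W_0^{-1}RW_0^{-\top}\succ0$. Hence

$$Z(I-Z^\top Z)^{-1}=W_1R^{-1}W_0=M .$$

The function $z\mapsto z/(1-z^2)$ on $[0,1)$ has inverse $w\mapsto2w/(1+\sqrt{1+4w^2})$. The singular value decomposition therefore shows that $Z$ is the matrix used in (7). Finally, $I+Z=W_0^{-\top}$, so

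$$A=W_1W_0^{-1}=Z(I+Z)^{-1}(I+Z^\top).$$

(ii) By (2), the two arguments of $\mathcal A$ in $\hat A$ have means $\Omega+O(e^{-ck})$ and $M+O(e^{-ck})$. By (8), their standard deviations are $O(T^{-1/2})$ and $O(kT^{-1/2})$. Smoothness of $\mathcal A$ gives the claim.

(iii) For small $|h|$ the models are stable and lie in a common class $\mathcal M$. Write $A_h=I-G_h(I-A)$. The vector $\xi=(I-A_h)^{-1}G_he$ does not depend on $h$, so neither do the $B_r$. By (3),

$$D_{a,b}(h)=\sum_{l\ge1}\operatorname{cum}_{a,b}\big((I-A_h^l)\xi,\ A_h^l\xi\big),$$

which is Lipschitz in $h$. Between the models $0$ and $h$, (2) therefore gives $\delta_N\le C|h|/k+Ce^{-ck}$.

Take $h=c_0\min(1,k/\sqrt T)$. Theorem 1, applied with $L+1$, gives $H^2\le Cc_0^2+o(1)$. For small $c_0$, every test then has average error at least $1/4$. Since $I-A$ is invertible, $|A_h-A|\ge c|h|$. Applying the error bound to the test that selects the matrix nearer to the estimate proves (iii). ∎

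### F. PROOF OF THEOREM 4

Stability implies $\det(I-\bar A)>0$. The group of matrices with positive determinant is connected, so $G(I-\bar A)=\prod_i(I-N_i)$ for finitely many $N_i$ of operator norm less than one. The polynomial $\prod_i(I-N_iw)$, with noise $Ge_s$, defines a stable VAR with the required summed effects.

Write this VAR and the given one as moving averages of the same noise $e$. Their step responses have the same limit $F_\infty$, so all their long-run cumulants agree. We will perturb both to match the boundary cumulants up to order $L$.

Let $F_{l,j}$ be the $j$th column of $F_l$. Let $\nu(y)=(y^\alpha)_{1\le|\alpha|\le L}\in\mathbb R^d$ list the nonconstant monomials on $\mathbb R^n$. By (3) and independence of the noise components, it suffices to match the power sums

$$\sum_{l\ge0}\nu(F_{l,j}-F_{\infty,j}),\qquad j=1,\dots,n. \tag{17}$$

The partial derivatives of $\nu$ over any ball span $\mathbb R^d$, because a nonzero polynomial without constant term cannot have zero gradient on a ball. Hence the map

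$$\Xi(a)=\Big(\sum_{i=1}^d\nu(a_{j,i})\Big)_{j=1}^n,\qquad a_{j,i}\in\mathbb R^n,$$

has a surjective derivative at points $a^*$ arbitrarily close to zero. Near such a point there is a continuous map $s\mapsto a(s)$ on a closed ball $|s|\le\rho$, with $\Xi(a(s))=\Xi(a^*)+s$.

For an integer $\ell\ge1$, perturb a step response by adding $a_{j,i}$ to $F_{l,j}$ whenever $i\ell\le l<(i+1)\ell$. This preserves $F_0$ and $F_\infty$. It changes the moving average coefficients by $O(|a|)$ in $\ell^1$, uniformly in $\ell$. For small $a$, a Neumann series shows that the perturbed transfer function is invertible on the closed unit disk. The process thus has an infinite autoregressive representation whose coefficients are within $O(|a|)$ of the original ones. Since $F_l-F_\infty$ decays geometrically, the perturbed sums (17) equal $\ell\,\Xi(a)+O(1)$.

Use $a^*$ in the first model and $a(s)$ in the second. Fix $\ell$ so large that the difference of their power sums, divided by $\ell$, is within $\rho/3$ of $s$ for all $|s|\le\rho$.

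For this $\ell$, compactness shows that the inverse transfer functions are analytic and uniformly bounded on a disk of radius greater than one. Truncate both autoregressions at lag $p$, and add the sum of the discarded coefficients to lag $p$. This preserves the summed effects. As $p\to\infty$, the truncations converge uniformly on a disk of radius greater than one, uniformly in $s$. So for large $p$ they are stable, and their power sums converge uniformly.

For large $p$, the normalized difference of the power sums is therefore $s+E(s)$, where $E$ is continuous and $|E|\le\rho$. By Brouwer's theorem, $-E$ has a fixed point, and there the sums (17) agree. The resulting pair has $m>L$. Taking $a^*$ small and $p$ large gives the claimed closeness to the original model. ∎
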